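\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\BR}{BR}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\lgt}{logit}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{assmp}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newtheorem{exmp}{Example}

\title{Unique solution trajectories in heterogeneous populations:\\
which type distributions, and which games?}
\author{Claude}
\date{Autonomous unpublished manuscript}

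\begin{document}
\maketitle

\begin{abstract}
We ask when an evolutionary dynamic with finitely many strategies and persistent types has a unique solution trajectory. Zusai's theorem requires Lipschitz payoffs, uniformly bounded switching rates and, for best response protocols, a Lipschitz bound on the mass of types whose best response changes. We replace the last two requirements with one weaker condition of Osgood type, which is automatic for Lipschitz protocols. Under additively separable payoffs we obtain three further results. With at least three strategies and bounded rates, we characterize the tie-free type distributions that give uniqueness in all Lipschitz games. In congestion games whose link costs have positive Lipschitz derivatives, the standard best response dynamic and its versions with Lipschitz tempering generate a Lipschitz semiflow for \emph{every} type distribution, provided that ties are broken by a common limit of logit rules. Finally, we characterize the affine games in which such an estimate holds uniformly over tie-free distributions and over a natural class of best response protocols.
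\end{abstract}

\section{Introduction}
An evolutionary dynamic predicts how a population adjusts only if the initial state determines the trajectory. When agents have persistent types, this is a question about a differential equation in infinite dimension. Two common modeling choices make it delicate. Idiosyncratic payoffs often have unbounded support, which can make switching rates unbounded. Agents are also often exact optimizers, which makes switching rates discontinuous.

Earlier studies deal with the discontinuity by making the vector field Lipschitz. Ely and Sandholm \cite{ES} do so for the standard best response dynamic (BRD) by restricting the distribution of preferences. Mukherjee and Roy \cite{MR} regularize the best response instead. The most general result that we know is due to Zusai \cite[Theorem 1 and Corollary 1]{Z}. It covers both Lipschitz protocols and exact optimization, and it does not need the aggregate state to follow an equation of its own. It assumes Lipschitz payoffs, a uniform bound on switching rates and, for exact optimization, a Lipschitz bound on the mass of types whose best response changes (Assumptions \ref{a1}--\ref{a3} below). The second assumption excludes the Smith dynamic with Gaussian types. The third can fail when the type distribution has an atom or an unbounded density.\footnote{Without types, Swenson, Murray and Kar \cite{SMK} prove uniqueness of best response trajectories from almost every initial state in almost every finite potential game. Our results concern every initial state.}

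In this paper, we examine how much of the last two assumptions is needed. We first obtain existence, uniqueness and continuous dependence from a single Osgood-type condition (Theorem \ref{t1}). This contains Zusai's existence and uniqueness result, and shows that Lipschitz protocols need nothing beyond Lipschitz payoffs (Corollary \ref{c1}).

We then turn to games in which a type is a vector added to a common payoff function. Call a type distribution tie-free if, for every common payoff vector, almost every type has a single best response. For three or more strategies, we give a necessary and sufficient condition on a tie-free distribution for uniqueness in all Lipschitz games under exact optimization with bounded rates (Theorem \ref{t2}). The condition depends on where the density is large, and not only on how large it is.

Our third result removes both assumptions for a class of concave potential games, which includes congestion games whose link costs have positive Lipschitz derivatives (Theorem \ref{t3}). It applies to what we call target-neutral protocols, such as the standard BRD and tempered BRDs with a Lipschitz tempering function. The type distribution may be singular or atomic and need not have any moments; if ties have positive mass, they are broken by a common limit of logit rules. The solution is a Lipschitz function of the initial state, with a constant that does not depend on the distribution. For affine games, we find exactly when this estimate holds uniformly over tie-free distributions and target-neutral protocols (Theorem \ref{t4}). The geometry behind these two results comes from work on the Skorokhod problem \cite{DI,KV}; see Remark \ref{r:credit}.

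Section \ref{s2} sets up the model. Section \ref{s3} treats conditions on the type distribution, and Section \ref{s4} treats conditions on the game. Section \ref{s5} covers observational and type-dependent protocols, and Section \ref{s6} concludes. The proofs are in the appendices.

\section{The base model}\label{s2}
\subsection{Heterogeneous population games}
We use the framework of \cite{Z}. The strategy set is $\cS=\{1,\dots,S\}$, and $\Delta\subset\R^S$ is the simplex with vertices $e_s$. For a vector or a matrix, $|\cdot|$ is the sum of the absolute values of its entries. Types $\theta$ lie in a probability space $(\Theta,\P)$ with expectation $\E$. A \textbf{state} is a measurable map $x:\Theta\to\Delta$, up to null sets. The set $\cX$ of states is complete in the norm $\|x\|=\E|x(\theta)|$, which is the variational norm of the joint distribution of types and strategies. The aggregate state is $\bar x=\E x$.

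A game assigns a measurable payoff profile $F[x]:\Theta\to\R^S$ to each state. We write $\BR(\pi)=\arg\max_s\pi_s$. In an \textbf{additively separable aggregate game (ASAG)}, $\Theta=\R^S$ and
\[
F[x](\theta)=F^0(\bar x)+\theta
\]
for a common payoff function $F^0:\Delta\to\R^S$. There, $\P$ is \textbf{tie-free} if, for each $p\in\R^S$, the set $\BR(p+\theta)$ is a singleton for almost every $\theta$.

\subsection{Evolutionary dynamics}
For a matrix $R$ of switching rates, let $G(R)x=\sum_{s,s'}x_sR_{ss'}(e_{s'}-e_s)$. Note that $|G(R)x|\le2|R|$ on $\Delta$. A revision protocol $\rho:\R^S\to\R_+^{S\times S}$ gives the rates $R[x](\theta)=\rho(F[x](\theta))$ and the dynamic
\begin{equation}\label{dyn}
\dot x_t(\theta)=G\big(R[x_t](\theta)\big)\,x_t(\theta).
\end{equation}
A \textbf{solution} is a jointly measurable family of states $(x_t)_{t\ge0}$, locally absolutely continuous in $t$ for almost every $\theta$, such that at almost every $t$ equation \eqref{dyn} holds for almost every $\theta$.

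\begin{dfn}[Two classes of protocols, \cite{Z}]
A protocol is \textbf{L-continuous} if $\rho$ is Lipschitz. It is an \textbf{exact optimization protocol} if there are Lipschitz functions $Q_{ss'}\ge0$ such that $\rho_{ss'}(\pi)=Q_{ss'}(\pi)$ when $\BR(\pi)=\{s'\}$, and $\rho_{ss'}(\pi)=0$ when $s'\notin\BR(\pi)$.
\end{dfn}

The Smith protocol $\rho_{ss'}=[\pi_{s'}-\pi_s]_+$ is in the first class. The standard BRD, $Q_{ss'}=1$, is in the second. So is the tempered BRD \cite{Zt}, $Q_{ss'}=q(\max_j\pi_j-\pi_s)$, if the tempering function $q$ is Lipschitz. The definition leaves the rates open at ties. Until Section \ref{s4}, exact optimization is therefore considered only when, at each state, almost every type has a single best response.

\section{Existence of a unique solution trajectory}\label{s3}
Let $\Theta_{\ne}(x,x')$ be the set of types for which some best response to $x$ differs from some best response to $x'$. Restricted to $\cX$, the hypotheses of \cite{Z} read as follows.

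\begin{assmp}[Lipschitz payoffs]\label{a1}
$|F[x](\theta)-F[x'](\theta)|\le L_F(\theta)\|x-x'\|$, with $\E L_F<\infty$.
\end{assmp}
\begin{assmp}[Bounded rates]\label{a2}
There is a constant $\bar\rho$ with $|R[x]|\le\bar\rho$ almost surely for every $x$.
\end{assmp}
\begin{assmp}[Lipschitz change in best responses]\label{a3}
Under exact optimization, $\P(\Theta_{\ne}(x,x'))\le L_{\BR}\|x-x'\|$.
\end{assmp}

\subsection{General games}
A \textbf{rate field} is any assignment of measurable maps $R[x]:\Theta\to\R_+^{S\times S}$ to states, together with a measurable \textbf{envelope} $\Lambda:\Theta\to[1,\infty)$ such that $|R[x]|\le\Lambda$ almost surely for every $x$. The envelope need not be integrable. Under Assumption \ref{a1}, an L-continuous protocol has the envelope $1+|\rho(F[x^0])|+CL_F$, where $x^0$ is any fixed state and $C$ is a constant. For exact optimization, replace $\rho$ by $Q$. Put
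\[
\omega(x,r)=\sup\big\{\E|R[x]-R[x']|:\ \|x-x'\|\le r\big\},
\]
and, with the convention $1/\infty=0$,
\[
J_n=\inf_{x^1,\dots,x^n\in\cX}\left\{\sum_{k=1}^n\frac1{1+2^k\omega(x^k,2^{-k})}+\frac1{\E\Lambda}\sum_{k=1}^{n-1}\|x^{k+1}-x^k\|\right\}.
\]
The $k$-th term of the first sum measures the time that a discrepancy of size $2^{-k}$ needs to double near $x^k$. The second sum measures the time needed to travel between these places.

\begin{thm}[Existence of a unique solution trajectory]\label{t1}
If a rate field satisfies $J_n\to\infty$, then \eqref{dyn} has exactly one solution from each initial state. The solution depends continuously on the initial state, uniformly on bounded time intervals.
\end{thm}

\begin{cor}\label{c1}
Under Assumption \ref{a1}, the conclusion of Theorem \ref{t1} holds in each of the following cases.
\begin{enumerate}[i)]
\item The protocol is L-continuous. In this case $\|x_t-x'_t\|\le e^{Ct}\|x_0-x'_0\|$ for a constant $C$.
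\item The protocol is an exact optimization protocol, and $\E[\Lambda\mathbf 1_{\Theta_{\ne}(x,x')}]\le\psi(r)$ whenever $\|x-x'\|\le r$, where $\psi:(0,\infty)\to(0,\infty)$ is nondecreasing and $\int_0^1dr/\psi(r)=\infty$.
\end{enumerate}
\end{cor}

Assumptions \ref{a2} and \ref{a3} give case ii) with constant $\Lambda$ and linear $\psi$. Case i) covers the Smith dynamic in a Lipschitz ASAG with any type distribution.

\begin{rmk}
In \cite{Z}, the vector field is extended to signed measures and shown to be Lipschitz. Under our hypothesis it need not be Lipschitz, or even integrable over types. We combine the usual $L^1$ contraction of Markov chains with a localized form of Osgood's argument \cite{O}. If $\E\Lambda<\infty$, the right side of \eqref{dyn} is continuous from $\cX$ to $L^1$. Our solutions are then exactly the continuously differentiable solutions in the variational norm, as in \cite{Z}.
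\end{rmk}

\subsection{Type distributions that work in all Lipschitz ASAGs}
Let $\gap(\pi)$ be the largest coordinate of $\pi$ minus the second largest. In an ASAG, the mass of nearly indifferent types at the common payoff vector $p$ is
\[
m(p,r)=\P\big(\gap(p+\theta)\le r\big).
\]

\begin{thm}[Characterization of type distributions]\label{t2}
Let $S\ge3$ and let $\P$ be tie-free. The following are equivalent.
\begin{enumerate}[a)]
\item For every sequence $(p_k)$ in $\R^S$ with $\sum_k|p_{k+1}-p_k|<\infty$,
\begin{equation}\label{crit}
\sum_{k=1}^\infty\frac1{1+2^k\,m(p_k,2^{-k})}=\infty.
\end{equation}
\item For every Lipschitz $F^0$ and every exact optimization protocol that satisfies Assumption \ref{a2}, there is exactly one solution from each initial state.
\item For every Lipschitz $F^0$, the standard BRD has at most one solution from each initial state.
\end{enumerate}
\end{thm}

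\begin{exmp}[Unbounded densities]
Suppose that each $\theta_s-\theta_{s'}$, $s\ne s'$, gives mass $O(r\log(1/r))$ to every interval of small length $r$. Then the terms of \eqref{crit} are at least $c/k$, so a) holds. This admits logarithmic singularities, such as that of a product of two independent standard normal variables.
\end{exmp}

\begin{exmp}[Location matters]
Let $k_1=4$ and $k_{n+1}=k_n^2$. For $i\in\{0,1\}$, put
\[
g_i=\sum_{n\equiv i\ (\mathrm{mod}\ 2)}\ \sum_{k_n\le k<k_{n+1}}k^2\,\mathbf 1_{(2^{-k-1},2^{-k}]}.
\]
Take independent coordinates with $\theta_2=0$ and $\theta_3,\dots,\theta_S$ standard normal. If $\theta_1$ has density proportional to $g_0(u)+g_1(u)$, then $m(0,2^{-k})\ge ck^22^{-k}$ for $k\ge4$, and a) fails.

If we rearrange this density to $g_0(u)+g_1(u-1)$, then a) holds. Indeed, $(p_k)$ converges, so for large $k$ only one of the two summands, say that with index $i$, contributes to near ties between strategies 1 and 2. The other payoff differences have bounded densities. For large $n\not\equiv i$ and $k_n\le k\le k_n^2/2$, we have $g_i\le k_n^2$ outside $(0,2^{-k_{n+1}}]$, and this interval carries mass $O(2^{-k})$. So $2^km(p_k,2^{-k})\le Ck_n^2$, and each such block adds at least a fixed positive amount to \eqref{crit}. Yet $\sup_pm(p,2^{-k})\ge ck^22^{-k}$ still holds, so no Osgood bound that is uniform in $p$ applies.
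\end{exmp}

\section{Games that need no regularity of the type distribution}\label{s4}
We stay with ASAGs and consider protocols in which the rate of leaving a strategy does not depend on the destination.

\begin{dfn}[Target-neutral protocols]
An exact optimization protocol is \textbf{target-neutral with constant $L$} if $Q_{ss'}=Q_s$ for all $s'$, each $Q_s$ is $L$-Lipschitz, and $Q_s(\pi)\le L(1+\max_j\pi_j-\pi_s)$.
\end{dfn}

The standard BRD qualifies, as does the tempered BRD with any Lipschitz tempering function, bounded or not. With $\pi=F^0(\bar x_t)+\theta$, the dynamic of type $\theta$ is
\begin{equation}\label{tn}
\dot x=|y|\,b-y,\qquad y_s=Q_s(\pi)x_s,
\end{equation}
where $b\in\Delta$ is supported on $\BR(\pi)$. We look for the estimate
\begin{equation}\label{lip}
\|x_t-x'_t\|\le Ce^{Ct}\|x_0-x'_0\|\qquad\text{for all }t\ge0.
\end{equation}

\subsection{Congestion games and concave potential games}
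\begin{dfn}[Congestion form]
$F^0$ has \textbf{congestion form} if $F^0(\bar x)=-U^\top\nabla\varphi(U\bar x)$, where $U$ is a matrix with columns $u_1,\dots,u_S\in\R^\ell$, the function $\varphi$ is $C^2$ near $U\Delta$, and its Hessian is Lipschitz and positive definite on $U\Delta$.
\end{dfn}

A congestion game whose link costs $c_i$ have positive Lipschitz derivatives on $[0,1]$ has this form: $U$ is the link--route incidence matrix and $\varphi(z)=\sum_i\int_0^{z_i}c_i$. So does any potential game whose potential has a Lipschitz negative definite Hessian, with $U=I$.

If ties have positive mass, some convention about them is unavoidable. For example, take $S=2$, $F^0(\bar x)=-\bar x$, the standard BRD, and two types $(0,0)$ and $(1,1)$ of equal mass, both starting at $(\frac12,\frac12)$. They may both stay there, or they may move to opposite vertices. We require all types to resolve ties in the same way.

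\begin{dfn}[Common tie-breaking]
For $\xi\in\R^\ell$ and nonempty $B\subset\cS$, let $\lambda^\xi(B)\in\Delta$ have coordinates proportional to $\mathbf 1_{\{s\in B\}}\exp(u_s\cdot\xi)$. Let $\cL$ be the closure of $\{\lambda^\xi:\xi\in\R^\ell\}$ in the compact set $\prod_B\Delta$. A \textbf{solution with common tie-breaking} is one where, for almost every $t$, there is $\lambda_t\in\cL$ such that \eqref{tn} holds with $b=\lambda_t(\BR(\pi))$ for almost every type.\footnote{For $U=I$, the elements of $\cL$ are Myerson's conditional probability systems on $\cS$ \cite{M}.}
\end{dfn}

The rule $\lambda_t$ is not fixed in advance and may vary with time.

\begin{thm}[Arbitrary type distributions]\label{t3}
Let $F^0$ have congestion form and let the protocol be target-neutral with constant $L$. For every Borel probability measure $\P$ on $\R^S$, there is exactly one solution with common tie-breaking from each initial state. These solutions satisfy \eqref{lip} with a constant $C$ that depends only on $U$, $\varphi$ and $L$.
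\end{thm}

Common tie-breaking is no restriction if $\P$ is tie-free. It is also no restriction if there is a single type and the $u_s$ are affinely independent, because $\lambda(B)$ then ranges over all distributions on $B$. This gives the following.

\begin{cor}
Under the hypotheses of Theorem \ref{t3}, equation \eqref{dyn} has exactly one solution from each state for every tie-free $\P$. If the $u_s$ are affinely independent, the homogeneous differential inclusion \eqref{tn} has exactly one Carath\'eodory solution from each point of $\Delta$.
\end{cor}

\begin{rmk}\label{r:credit}
Tempered dynamics are in general not aggregable \cite{Zd}, so comparing aggregate states is not enough. Types who choose differently along two trajectories may cancel in the aggregate and still affect later motion. We show that these disagreements push the difference in loads toward finitely many hyperplanes, and that the total push is bounded. The device is a seminorm adapted to the hyperplanes. This idea is due to Dupuis and Ishii \cite{DI}, and Krej\v c\'\i\ and Vladimirov \cite{KV} use related norms to estimate the variation of solutions of Skorokhod problems. For the finite length of products of projections, see \cite{VEB,GT}. We prove the version we need, in which the inner product varies with time (Lemmas \ref{l:norm} and \ref{l:length}).
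\end{rmk}

\subsection{Affine games}
Let $F^0(\bar x)=p^0-A\bar x$, where $A$ need not be symmetric, and let $\cT=\{z\in\R^S:\sum_sz_s=0\}$.

\begin{dfn}[Finite-length property]
A \textbf{correction sequence} is a finite sequence $z_0,\dots,z_n\in\cT$ with $z_k=z_{k-1}-t_ka_k$, where $t_k>0$, each $a_k$ has the form $e_s-e_{s'}$, and both $a_k\cdot Az_{k-1}$ and $a_k\cdot Az_k$ are positive. The matrix $A$ has the \textbf{finite-length property} if there is $C$ such that $\sum_kt_k\le C|z_0|$ for all correction sequences.
\end{dfn}

Here $z_k$ is a perturbation of the aggregate state. Each step moves agents toward a strategy that the perturbation favors, without overshooting.

\begin{thm}[Characterization of affine games]\label{t4}
For $F^0(\bar x)=p^0-A\bar x$, the following are equivalent.
\begin{enumerate}[a)]
\item $A$ has the finite-length property.
\item For each $L$ there is $C$ such that, for every tie-free $\P$ and every target-neutral protocol with constant $L$, solutions exist from all states and any two of them satisfy \eqref{lip}.
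\end{enumerate}
\end{thm}

\begin{exmp}[A potential is not necessary]
Let $\Gamma(v)=\sum_{s<s'}|v_s-v_{s'}|$. If $a=e_s-e_{s'}$ and $a\cdot v>0$, the derivative of $\Gamma$ at $v$ in direction $-a$ is at most $-2$. In direction $-Aa$ it is therefore at most $-1$, for every $A$ close enough to $I$. All such $A$, symmetric or not, satisfy $\sum_kt_k\le\Gamma(Az_0)$.
\end{exmp}

\begin{exmp}[Contractiveness is not sufficient]
The game $F^0(\bar x)=(\bar x_3,\bar x_1,\bar x_2)$ is strictly contractive, that is, $z\cdot Az>0$ on $\cT\setminus\{0\}$. For $a=e_1-e_2$ and $a'=e_2-e_3$, we have $a\cdot Aa=a'\cdot Aa'=a\cdot Aa'=1$ and $a'\cdot Aa=-2$. Alternating full corrections along $\pm a$ and $\pm a'$ move $(a\cdot Az,a'\cdot Az)$ from $(1,0)$ to $(0,2)$, then to $(-2,0)$, and so on. Nearly full corrections thus have unbounded total length, and b) fails.
\end{exmp}

\section{Extensions}\label{s5}
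Theorem \ref{t1} is stated for rate fields, so it also covers the extensions in \cite[Section 5]{Z}. Suppose that type $\theta$ uses a protocol $\rho^\theta(\pi,\tilde x)$, measurable in $\theta$, where the observation $\tilde x$ is $x(\theta)$ or $\bar x$. If these protocols have a common Lipschitz constant in $(\pi,\tilde x)$, Assumption \ref{a1} gives an envelope and the bound $\omega(x,r)\le Cr$. Thus Corollary \ref{c1} i) still holds. If some types are exact optimizers whose functions $Q^\theta$ have a common Lipschitz constant, the bounds on $\omega$ for the two groups add. The hypothesis of Corollary \ref{c1} ii) is then needed only on the exact optimizers.

\section{Concluding remarks}\label{s6}
A unique trajectory can be secured through the type distribution or through the game. Theorems \ref{t2} and \ref{t4} give exact conditions of each kind for ASAGs, and Theorem \ref{t3} shows that congestion form is enough for target-neutral protocols with common tie-breaking.

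Some cases remain open. The necessity in Theorem \ref{t2} uses three strategies, and for exact optimization with unbounded rates in general games we have only a sufficient condition. Theorem \ref{t4} characterizes the uniform estimate \eqref{lip}, not uniqueness alone. We also do not know whether Theorem \ref{t3} extends to link costs whose derivative vanishes somewhere.

\appendix
\numberwithin{equation}{section}
\section{Appendix to Section \ref{s3}}
The positive constants $C$ and $c$ may change from line to line.

\subsection{Two lemmas}
\begin{lem}\label{l:markov}
Let $R_t,R'_t$ be bounded measurable nonnegative matrices. The solutions of $\dot x=G(R_t)x$ and $\dot x'=G(R'_t)x'$ that start in $\Delta$ stay in $\Delta$. For $t\le t'$,
\[
|x_{t'}-x'_{t'}|\le|x_t-x'_t|+2\int_t^{t'}|R_\tau-R'_\tau|\,d\tau.
\]
\end{lem}
\begin{proof}
The propagator of the first equation is the transition matrix of a Markov chain. It preserves $\Delta$ and does not increase $|\cdot|$. Apply variation of constants to $x-x'$, whose source term is $G(R-R')x'$.
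\end{proof}

If every type solves such an equation with rates bounded by $\Lambda(\theta)$, then
\begin{equation}\label{mod}
\|x_t-x_{t'}\|\le\E\min\{2,\,2\Lambda|t-t'|\}.
\end{equation}
The right side tends to zero with $|t-t'|$.

\begin{lem}\label{l:schauder}
Let $R[x](\theta)=R(\bar x,\theta)$ be jointly measurable, with $|R(z,\theta)|\le\Lambda(\theta)$. Suppose that, for each $z\in\Delta$, the map $R(\cdot,\theta)$ is continuous at $z$ for almost every $\theta$. Then \eqref{dyn} has a solution from each state.
\end{lem}
\begin{proof}
The paths $z:[0,1]\to\Delta$ with the modulus of continuity in \eqref{mod} form a compact convex set in the uniform norm. Given such a path, solve $\dot x=G(R(z_t,\theta))x$ from $x_0(\theta)$, and map $z$ to $\bar x$. This maps the set into itself. If $z^n\to z$, Fubini's theorem shows that, for almost every $\theta$, the rates converge at almost every $t$. By Lemma \ref{l:markov} and dominated convergence, the map is continuous. Schauder's theorem gives a solution on $[0,1]$, and we repeat on later intervals.
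\end{proof}

The lemma applies to exact optimization in an ASAG with continuous $F^0$ and tie-free $\P$, if we assign ties to the best response with the lowest index.

\subsection{Proof of Theorem \ref{t1} and Corollary \ref{c1}}
\begin{proof}[Proof of Theorem \ref{t1}]
First, $\sup_x\omega(x,r)\to0$ as $r\to0$. Otherwise there is $c>0$ such that, for each $n$, some $x$ has $\omega(x,2^{-n})\ge c$. The constant chain at $x$ would then give $J_n\le1/c$. Hence, for fixed $x^0$, the map $x\mapsto R[x]-R[x^0]$ is uniformly continuous into $L^1$; its integrability follows by subdividing the segment from $x^0$ to $x$. In particular, along a continuous path the rates have a jointly measurable version.

An \emph{$\varepsilon$-solution} on $[0,T]$ is a path with $\dot x=G(\tilde R_t)x$, where $\tilde R\ge0$ is jointly measurable, $|\tilde R_t|\le\Lambda$, and $\E|\tilde R_t-R[x_t]|\le\varepsilon$.

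\emph{Claim.} Let $j\ge1$, $J_n>6T+j$ and $\varepsilon=2^{-n-1}$. If $x,x'$ are $\varepsilon$-solutions and $D(t)=\|x_t-x'_t\|$ satisfies $D(0)\le\varepsilon$, then $D<2^{-j}$ on $[0,T]$.

Suppose not. Note that $n>j$, since $J_n\le n$. For $j\le k\le n+1$, let $t_k$ be the first time at which $D=2^{-k}$. For $j\le k\le n$, let $\tau_k$ maximize $\E|R[x_\tau]-R[x'_\tau]|$ over $[t_{k+1},t_k]$, and put $x^k=x_{\tau_k}$. On this interval $D\le2^{-k}$, so Lemma \ref{l:markov} gives
\[
2^{-k-1}\le2(t_k-t_{k+1})\big(\omega(x^k,2^{-k})+2^{-k}\big).
\]
Hence $\sum_{k=j}^n(1+2^k\omega(x^k,2^{-k}))^{-1}\le4T$. Set $x^k=x^j$ for $k<j$, which adds at most $j$ to this sum. The $\tau_k$ are monotone, so by \eqref{mod} the travel term in $J_n$ is at most $2T$. Thus $J_n\le6T+j$, a contradiction.

The claim gives uniqueness and continuous dependence. For existence, fix a step $h$ and use the frozen rates $R[x_{ih}]$ on each interval $[ih,(i+1)h)$. By \eqref{mod} and uniform continuity, the resulting path $x^h$ is an $\varepsilon_h$-solution with $\varepsilon_h\to0$ as $h\to0$. By the claim, $x^h$ converges in $C([0,T],\cX)$ to a path $x$. Let $x'$ solve the linear equation with rates $R[x_t]$ from $x_0$. Lemma \ref{l:markov} gives $x^h\to x'$. So $x'=x$ is a solution.
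\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
In case i), $\omega(x,r)\le Cr$, so $J_n\ge n/(1+C)$. Lemma \ref{l:markov} and Gronwall's inequality give the estimate. In case ii), $|R[x]-R[x']|$ is at most $CL_F\|x-x'\|$ outside $\Theta_{\ne}(x,x')$, and at most $2\Lambda$ on it. So $\omega(x,r)\le Cr+2\psi(r)$, and $J_n\ge c\sum_{k\le n}\min\{1,2^{-k}/\psi(2^{-k})\}$. This diverges because $2^{-k}/\psi(2^{-k})\ge\int_{2^{-k}}^{2^{-k+1}}dr/\psi(r)$.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}
\begin{proof}
\textbf{a) implies b).} Take $\Lambda$ constant, and an integer $j\ge0$ such that $F^0$ is $2^j$-Lipschitz. If $\|x-x'\|\le r$, a type whose gap at $x$ exceeds $2^jr$ has the same unique best response at $x'$. Therefore
\[
\omega(x,r)\le C\big(r+m(F^0(\bar x),2^jr)\big).
\]
Suppose that the nondecreasing sequence $J_n$ is bounded. Take a nearly minimizing chain for $J_{n+j}$, and put $p^n_k=F^0(\bar x^{k+j})$ for $k\le n$. Then
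\[
\sum_{k\le n}\frac1{1+2^km(p^n_k,2^{-k})}+\sum_{k<n}|p^n_{k+1}-p^n_k|\le C
\]
for all $n$. Along a diagonal subsequence, $p^n_k\to p_k$ for each $k$. By Fatou's lemma, $m(\cdot,r)$ is upper semicontinuous. So both series are finite for $(p_k)$, contrary to a). Hence Theorem \ref{t1} applies.

\textbf{b) implies c)} because the standard BRD has bounded rates.

\textbf{c) implies a).} Let $(p_k)$ violate a), with limit $p_\infty$, and put $m_k=m(p_k,2^{-k})$. For some $k_0$ we have $2^km_k\ge1$ for all $k>k_0$, and then $\sum_{k>k_0}2^{-k}/m_k<\infty$. We will build two trajectories and then fit a game to them.

\emph{Step 1: two payoff paths.} For $k>k_0$, stage $k$ consists of resting at $(p_k,2^{-k})$ for time $2^{-k}/m_k$, and then moving straight to $(p_{k-1},2^{-k+1})$ at unit speed. The total duration $T$ is finite. Run the stages in decreasing order of $k$, so that they accumulate at time 0. This gives a Lipschitz path $(p(t),r(t))$ starting at $(p_\infty,0)$, with $r(t)>0$ for $t>0$. During stage $k$, stage $k+1$ is complete, so
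\begin{equation}\label{growth}
\int_0^tm(p(\tau),r(\tau))\,d\tau\ge2^{-k-1}\ge r(t)/4.
\end{equation}
Let $\bar b(p)=\E\,e_{\BR(p+\theta)}$, which is continuous since $\P$ is tie-free. Relabel the strategies so that $\bar b_2(p_\infty)>0$. Put
\[
v=(1,2,\dots,S),\qquad p^\pm=p\pm rv,\qquad K=\cone\{e_s-e_{s'}:s>s'\}.
\]
For $r>0$, let $s^\pm$ be the almost surely unique best responses to $p^\pm+\theta$. Adding their optimality inequalities gives $s^+\ge s^-$. If $s^+=s^-=s$, then $(p+\theta)_s-(p+\theta)_{s'}>r|s-s'|$ for all $s'\ne s$, so $\gap(p+\theta)>r$. Consequently
\begin{equation}\label{conek}
\bar b(p^+)-\bar b(p^-)\in K,\qquad v\cdot\big(\bar b(p^+)-\bar b(p^-)\big)\ge m(p,r).
\end{equation}

\emph{Step 2: two trajectories.} Let $w=\varepsilon(2e_2-e_1-e_S)$, with $\varepsilon>0$ so small that $\bar b(p_\infty)-w\in\Delta$. Start every type at this point and solve $\dot x^\pm=e_{\BR(p^\pm(t)+\theta)}-x^\pm$. The aggregates $z^\pm$ are $C^1$, with $\dot z^\pm(0)=w$. Their difference is
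\[
\delta(t)=z^+(t)-z^-(t)=\int_0^te^{\tau-t}\big(\bar b(p^+(\tau))-\bar b(p^-(\tau))\big)\,d\tau.
\]
By \eqref{growth} and \eqref{conek}, $\delta(t)\in K$ and $|\delta(t)|\ge c\,r(t)$.

\emph{Step 3: the game.} Every element of $K$ has a nonpositive first coordinate and a nonnegative last coordinate. As $S\ge3$, neither $w$ nor $-w$ is in $K$. By compactness there is $c_0>0$ with $|\tau w+\delta|\ge2c_0(|\tau|+|\delta|)$ for all $\tau\in\R$ and $\delta\in K$. Shorten $T$ so that $|\dot z^\pm-w|\le c_0$ on $[0,T]$. Then
\[
|z^\pm(t)-z^\pm(t')|\ge c_0|t-t'|,\qquad|z^+(t)-z^-(t')|\ge c_0\big(|t-t'|+|\delta(t)|\big).
\]
The corresponding payoff differences are at most $C|t-t'|$ and $C(|t-t'|+r(t))$. So $F^0(z^\pm(t)):=p^\pm(t)$ is well defined and Lipschitz on the union of the two curves. Extend each coordinate to a Lipschitz function on $\Delta$. In this game, $x^+$ and $x^-$ are distinct solutions of the standard BRD on $[0,T]$ from the same state. Lemma \ref{l:schauder} continues them for all time.
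\end{proof}

\section{Appendix to Section \ref{s4}}
Constants denoted by $C$ now depend only on the game and on $L$. For a game of congestion form, let $\cA=\{u_s-u_{s'}:s,s'\in\cS\}\setminus\{0\}$. Let $\cH$ be the set of symmetric matrices whose eigenvalues lie in a fixed compact interval of $(0,\infty)$, chosen so that $\cH$ contains the Hessians of $\varphi$ on $U\Delta$. For $H\in\cH$, we write $\langle a,z\rangle_H=a\cdot Hz$, with norm $|\cdot|_H$, and $P_V$ for the $H$-orthogonal projection onto a subspace $V$. Directional derivatives are one-sided.

\subsection{A bound on the total push}
\begin{lem}\label{l:norm}
There are seminorms $N(H,\cdot)$ on $\R^\ell$, for $H\in\cH$, such that
\begin{enumerate}[i)]
\item $N(H,z)\le C|z|$ and $|N(H,z)-N(H',z)|\le C|H-H'||z|$;
\item if $a\in\cA$ and $\langle a,z\rangle_H>0$, the derivative of $N(H,\cdot)$ at $z$ in direction $-a$ is at most $-1$.
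\end{enumerate}
\end{lem}
\begin{proof}
We may assume $\cA\ne\emptyset$. A \emph{flat} is a subspace spanned by a subset of $\cA$. Choose $0<\alpha\le M$ such that, for all $H\in\cH$ and $a\in\cA$, we have $|a|_H\le M$, and $|a-P_Va|_H\ge\alpha$ for each flat $V$ not containing $a$. Put $\eta=\alpha/(6M)\le1/6$.

By induction on $d=\dim W$, we construct for each flat $W$ seminorms $N_W$ that satisfy i), and ii) for $a\in\cA\cap W$. The lemma is the case $W=\operatorname{span}\cA$. Start with $N_{\{0\}}=0$. For $d\ge1$, put $\gamma_j=\eta^{2(d-j)}$ for $0\le j\le d$. Choose $\varepsilon>0$ with $\varepsilon N_V(H,z)\le\gamma_0|z|_H$ for all $H$, $z$ and flats $V\subsetneq W$. Define
\[
r_V(z)=|P_Wz-P_Vz|_H,\qquad g_V(z)=(1+\gamma_{\dim V})\,r_V(z)+\varepsilon N_V(H,P_Wz),\qquad g=\max_{V\subsetneq W}g_V,
\]
where the maximum is over flats. These are seminorms. They satisfy i) because projections depend smoothly on $H$, and $\cH$ is compact and convex.

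Let $a\in\cA\cap W$ and $\langle a,z\rangle_H>0$. Replacing $z$ by $P_Wz$ and rescaling, we may assume $z\in W$ and $|z|_H=1$. It suffices to bound the derivative in direction $-a$ of each $g_V$ that attains the maximum at $z$. Let $V$ be such a flat, and $j=\dim V$. If $a\in V$, then $r_V$ is constant in this direction, so the derivative is at most $-\varepsilon$.

Now let $a\notin V$. From $g_V(z)\ge g_{\{0\}}(z)=1+\gamma_0$ we get
\begin{equation}\label{near}
r_V\ge\frac1{1+\gamma_j}\ge1-\gamma_j,\qquad|P_Vz|_H\le\sqrt{2\gamma_j}\le2\eta^{d-j}.
\end{equation}
Let $V'=V+\R a$. Then $r_{V'}\le(1+2\gamma_j)/(1+\gamma_{j+1})$. This is trivial if $V'=W$, and otherwise follows from $g_{V'}\le g_V\le1+2\gamma_j$. Since $\gamma_j=\eta^2\gamma_{j+1}$,
\[
r_V-r_{V'}\ge\frac{\gamma_{j+1}}{1+\gamma_{j+1}}-3\gamma_j\ge\frac{\gamma_{j+1}}4.
\]
Put $q=z-P_Vz$. As $r_V\ge1/2$, Pythagoras' theorem gives
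\[
\frac{\langle a,q\rangle_H^2}{|a-P_Va|_H^2}=r_V^2-r_{V'}^2\ge\frac{\gamma_{j+1}}8.
\]
Thus $|\langle a,q\rangle_H|\ge\alpha\eta^{d-j-1}/3=2M\eta^{d-j}$. On the other hand, \eqref{near} gives
\[
\langle a,q\rangle_H=\langle a,z\rangle_H-\langle a,P_Vz\rangle_H>-2M\eta^{d-j}.
\]
So $\langle a,q\rangle_H\ge2M\eta^{d-j}\ge2M\eta^d$. The derivative of $r_V$ is $-\langle a,q\rangle_H/r_V\le-2M\eta^d$. That of the second term of $g_V$ is at most $\varepsilon N_V(H,a)\le M\eta^{2d}$. Hence the derivative of $g_V$ is at most $-M\eta^d$. We take $N_W=g/\min\{\varepsilon,M\eta^d\}$.
\end{proof}

\begin{lem}\label{l:length}
Let $H_t\in\cH$ and $\zeta_t\in\R^\ell$ be absolutely continuous, with $\dot\zeta=\sigma+w$ and $\sigma,w$ integrable. Suppose that $-\sigma\in\cone\{a\in\cA:\langle a,\zeta\rangle_H\ge0\}$ at almost every time. Then
\[
\int_0^t|\sigma|\le C|\zeta_0|+C\int_0^t\big(|w|+|\dot H||\zeta|\big).
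\]
\end{lem}
\begin{proof}
The function $n(t)=N(H_t,\zeta_t)$ is absolutely continuous. Any absolutely continuous function has derivative zero at almost every point of its zero set. So we may fix a time at which the hypotheses hold, $n,H,\zeta$ are differentiable, and $a\cdot H\zeta$ has derivative zero for every $a\in\cA$ with $a\cdot H\zeta=0$. Let $V$ be the span of these $a$, and $\Pi=I-P_V$, so that $\Pi\zeta=\zeta$.

For $v\in V$ we have $\langle v,\dot\zeta\rangle_H=-v\cdot\dot H\zeta$. Hence $|P_V\dot\zeta|\le C|\dot H||\zeta|$. Write $\sigma=\sigma^0-\sum_at_aa$, with $\sigma^0\in V$ and $t_a\ge0$, where the sum runs over those $a$ with $\langle a,\zeta\rangle_H>0$. Then
\begin{equation}\label{split}
\dot\zeta=-\Pi\sum_at_aa+w',\qquad w'=\Pi w+P_V\dot\zeta.
\end{equation}

By Lemma \ref{l:norm} ii) and $\cA=-\cA$, the $H$-orthogonal projection onto $a^\perp$ does not increase $N(H,\cdot)$, for any $a\in\cA$. The powers of a product of finitely many orthogonal projections converge pointwise to the projection onto the intersection of their ranges \cite{H}. So $\Pi$ does not increase $N(H,\cdot)$ either. Directional derivatives of a seminorm are sublinear in the direction. Therefore, as $h\downarrow0$,
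\[
N\Big(H,\zeta-h\Pi\sum_at_aa\Big)\le N\Big(H,\zeta-h\sum_at_aa\Big)\le N(H,\zeta)-h\sum_at_a+o(h).
\]
With Lemma \ref{l:norm} i), this gives $\dot n\le-\sum_at_a+C(|w|+|\dot H||\zeta|)$. By \eqref{split}, we also have $|\sigma|\le|\dot\zeta|+|w|\le C(\sum_at_a+|w|+|\dot H||\zeta|)$. Hence $c|\sigma|\le-\dot n+C(|w|+|\dot H||\zeta|)$. Integrate, using $n\ge0$.
\end{proof}

\subsection{Ties and unbounded rates}
The next lemma shows that, under common tie-breaking, disagreements at a single instant cannot cancel in the aggregate.

\begin{lem}\label{l:cone}
Let $c,c'\in\R^\ell$ and $\lambda,\lambda'\in\cL$. Put $b(\theta)=\lambda(\BR(\theta-U^\top c))$, and define $b'$ likewise. Let $f=\mu(b-b')$, where $\mu(\theta)\ge0$ is integrable. Then
\[
\|f\|\le C_0|U\E f|,\qquad-U\E f\in\cone\{a\in\cA:a\cdot(c-c')\ge0\},
\]
where $C_0$ depends only on $U$.
\end{lem}
\begin{proof}
Let $\lgt(\pi)\in\Delta$ be proportional to $(e^{\pi_s})_s$. Choose $\lambda^{\xi_n}\to\lambda$, $\lambda^{\xi'_n}\to\lambda'$, and numbers $M_n$ with $M_n/(1+|\xi_n|+|\xi'_n|)\to\infty$. For every $\theta$,
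\[
b(\theta)=\lim_n\lgt\big(M_n(\theta-U^\top c)+U^\top\xi_n\big),
\]
and similarly for $b'$. The two arguments differ by $U^\top v_n$, where $v_n=-M_n(c-c')+\xi_n-\xi'_n$ does not depend on $\theta$. Pass to a subsequence on which $O=\{(s,s'):(u_s-u_{s'})\cdot v_n>0\}$ is constant.

The derivative of $\lgt$ in a direction $h$ is $\sum_{s<s'}\lgt_s\lgt_{s'}(h_s-h_{s'})(e_s-e_{s'})$. Integrating along the segment between the two arguments and taking the limit, we see that $b(\theta)-b'(\theta)$ lies in the closed cone $K_O=\cone\{e_s-e_{s'}:(s,s')\in O\}$. So do $f(\theta)$ and $\E f$. Since $v_n/M_n\to-(c-c')$, each $(s,s')\in O$ has $(u_{s'}-u_s)\cdot(c-c')\ge0$. This proves the second assertion.

Only finitely many sets $O$ can arise. For each, fix $v_O$ with $(u_s-u_{s'})\cdot v_O\ge2$ on $O$; a multiple of some $v_n$ will do. Then $|k|\le v_O\cdot Uk$ for $k\in K_O$. Taking $k=f(\theta)$ and integrating proves the first assertion.
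\end{proof}

In the next lemma, $F^0$ is any Lipschitz function. Let $\bar F$ bound all $|F^0_s|$. Call $s$ \emph{viable} for $\theta$ if $\theta_s\ge\max_j\theta_j-2\bar F$. Every best response is viable. A \emph{viable path} solves \eqref{tn} with some $b_t(\theta)\in\Delta$ that is supported on viable strategies, though not necessarily on best responses.

\begin{lem}\label{l:out}
\begin{enumerate}[i)]
\item There is a function $\kappa_t(\theta)$ with $|y_t(\theta)|\le\kappa_t(\theta)$ on every viable path. It is bounded on $[t_0,\infty)\times\Theta$ for each $t_0>0$, and $\int_0^t\kappa_\tau(\theta)\,d\tau\le C(1+t)$.
\item For two viable paths, put $\delta=x-x'$, $D(t)=\|\delta_t\|$ and $f=\min\{|y|,|y'|\}(b-b')$. Then $\dot\delta=f+g$, where $\int_0^t\|g\|\le2D(0)+C\int_0^tD$.
\end{enumerate}
\end{lem}
\begin{proof}
A viable strategy $s$ has payoff deficit at most $4\bar F$, so $Q_s\le L(1+4\bar F)$. Hence $y_s\le C$ and $|y_s-y'_s|\le C(|\delta_s|+D)$.

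If $s$ is not viable, then $\dot x_s=-Q_sx_s$. With $q=\min_{z\in\Delta}Q_s(F^0(z)+\theta)$, we have $q\le Q_s\le q+C$. So $y_s\le qe^{-qt}+C$, and summing these bounds over $s$ proves i). For the same $s$,
\[
|y_s-y'_s|\le Q_s|\delta_s|+CD,\qquad\frac d{dt}|\delta_s|\le-Q_s|\delta_s|+CD.
\]
Therefore $\int_0^t|y_s-y'_s|\le|\delta_s(0)|+C\int_0^tD$. Finally, $|g|\le\big||y|-|y'|\big|+|y-y'|\le2|y-y'|$, which gives ii). The function $f$ is jointly measurable because $|y|b=\dot x+y$ is.
\end{proof}

\subsection{Proof of Theorem \ref{t3}}
\begin{proof}[Proof of the estimate and of uniqueness]
Take two solutions with common tie-breaking, and use the notation of Lemma \ref{l:out}. Put $z=U\bar x$, $z'=U\bar x'$, $\zeta=z-z'$ and
\[
H_t=\int_0^1\nabla^2\varphi(z'_t+r\zeta_t)\,dr\in\cH.
\]
Then $\nabla\varphi(z)-\nabla\varphi(z')=H\zeta$. By Lemma \ref{l:out} i), the paths $z,z',H$ are absolutely continuous, and
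\[
\int_0^t|\dot H|\le C\int_0^t(|\dot z|+|\dot z'|)\le C(1+t).
\]
We have $\dot\zeta=\sigma+w$, with $\sigma=U\E f$ and $w=U\E g$. Lemma \ref{l:cone} shows that $\|f\|\le C_0|\sigma|$ and that Lemma \ref{l:length} applies. With Lemma \ref{l:out} ii) and $|\zeta|\le CD$, we obtain
\[
D(t)\le D(0)+\int_0^t(\|f\|+\|g\|)\le CD(0)+C\int_0^t(1+|\dot H|)D.
\]
Gronwall's inequality gives \eqref{lip}.
\end{proof}

\begin{proof}[Proof of existence]
Fix $T$ and $x_0$. Let $x^n$ solve \eqref{tn} from $x_0$, with $b$ replaced by the distribution $b^n$ on the viable strategies that is proportional to $\exp(n\pi_s)$. These viable paths exist by Lemma \ref{l:schauder}. By Lemma \ref{l:out} i), $|\dot{\bar x}^n_t|\le2\E\kappa_t$, which is integrable on $[0,T]$. Along a subsequence, $\bar x^n$ therefore converges uniformly to an absolutely continuous path $\bar x$ that satisfies the same bound. Write $z^n=U\bar x^n$ and $p^n=F^0(\bar x^n)$, with limits $z$ and $p$.

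Put $\xi^n_t=-n(\nabla\varphi(z^n_t)-\nabla\varphi(z_t))=o(n)$ and $\lambda^n_t=\lambda^{\xi^n_t}$. The weights of $b^n$ are $\exp(n(p_t+\theta)_s+u_s\cdot\xi^n_t)$. Hence
\begin{equation}\label{rule}
b^n_t(\theta)-\lambda^n_t\big(\BR(p_t+\theta)\big)\to0\qquad\text{for all }t,\theta.
\end{equation}

\emph{Step 1: $\dot z^n\to\dot z$ in $L^1(0,T)$.} Fix $I=[t_0,T]$ with $t_0>0$. On $I$, the derivatives $\dot x^n(\theta)$ and $\dot p^n$ are bounded uniformly in $n$ and $\theta$, and $\dot p^n\rightharpoonup\dot p$ weakly in $L^2(I)$. For fixed $\theta$, the functions $y^n(\theta)$ are bounded and Lipschitz on $I$, uniformly in $n$. Let
\[
W^n=\frac1n\log\sum_{s\text{ viable}}e^{n(p^n+\theta)_s},\qquad W=\max_s(p+\theta)_s.
\]
Then $W^n\to W$ uniformly, and $\dot W^n=b^n\cdot\dot p^n$. At an interior time where $p$ and $W$ are differentiable, every best response $s$ has $\dot p_s=\dot W$, since $W-(p+\theta)_s$ has a minimum there. By \eqref{rule}, $b^n\cdot\dot p\to\dot W$ almost everywhere. Now
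\[
\dot x^n\cdot(\dot p^n-\dot p)=|y^n|(\dot W^n-\dot W)+|y^n|(\dot W-b^n\cdot\dot p)-y^n\cdot(\dot p^n-\dot p).
\]
The integrals over $I$ of the first and third terms tend to zero, by integration by parts. That of the second tends to zero by bounded convergence. Taking expectations, again by bounded convergence, gives $\int_I\dot{\bar x}^n\cdot(\dot p^n-\dot p)\to0$. By weak convergence, we may replace $\dot{\bar x}^n$ here with $\dot{\bar x}^n-\dot{\bar x}$. That is,
\[
\int_I(\dot z^n-\dot z)\cdot\big(\nabla^2\varphi(z^n)\dot z^n-\nabla^2\varphi(z)\dot z\big)\to0.
\]
The Hessians converge uniformly and are uniformly positive definite, so $\dot z^n\to\dot z$ in $L^2(I)$. The bound by $C\E\kappa_t$ lets us send $t_0$ to 0.

\emph{Step 2: $\dot x^n$ is Cauchy in $L^1([0,T]\times\Theta)$.} Apply Lemma \ref{l:out} ii) to $x^n$ and $x^k$, and put
\[
\varepsilon_{nk}(t)=\big[\|f_t\|-C_0|U\E f_t|\big]_+.
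\]
Fix $t>0$. Any sequence of pairs with $n,k\to\infty$ has a subsequence on which $\lambda^n_t$ and $\lambda^k_t$ converge in $\cL$. On it, by \eqref{rule} and the boundedness of $\kappa_t$, the function $f_t$ is within $o(1)$ in norm of a function covered by Lemma \ref{l:cone}. So $\varepsilon_{nk}(t)\to0$. Since $\varepsilon_{nk}\le2\E\kappa$, also $\int_0^T\varepsilon_{nk}\to0$. We have $U\E f=\dot z^n-\dot z^k-U\E g$ and $D(0)=0$. Step 1 thus gives
\[
D(t)\le\int_0^t\|\dot x^n-\dot x^k\|\le o(1)+C\int_0^t\|g\|\le o(1)+C\int_0^tD,
\]
uniformly for $t\le T$. Gronwall's inequality proves the assertion.

\emph{Step 3: the limit.} Integrating the limit of $\dot x^n$ from $x_0$ gives a path $x$ with $x^n\to x$ in $C([0,T],\cX)$. Its aggregate is $\bar x$. Along a subsequence, $x^n\to x$ and $\dot x^n\to\dot x$ at almost every $(t,\theta)$. For almost every $t$, let $\lambda_t\in\cL$ be a limit point of $\lambda^n_t$ along this subsequence. By \eqref{rule}, equation \eqref{tn} holds at $t$ for almost every $\theta$, with $b=\lambda_t(\BR(p_t+\theta))$. By uniqueness, the solutions for different $T$ agree on their common domain.
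\end{proof}

\subsection{Proof of Theorem \ref{t4}}
Call $a=e_s-e_{s'}$ \emph{active} if $z\mapsto a\cdot Az$ is not identically zero on $\cT$. Only active vectors occur in correction sequences.

\begin{proof}[Proof that a) implies b)]
Let $N(z)\le C|z|$ be the supremum of $\sum_kt_k$ over correction sequences from $z$, including the empty one. Every active $a$ has $a\cdot Aa>0$, since otherwise a single step could be arbitrarily long. The steps are thus the nontrivial applications of the linear maps
\[
z\mapsto z-\beta\,\frac{a\cdot Az}{a\cdot Aa}\,a,\qquad0<\beta<1,\quad a\text{ active}.
\]
For a fixed finite list of these maps, the sum of the step sizes is a seminorm in the starting point. So $N$ is a seminorm on $\cT$. If $a\cdot Az>0$, prefixing a step shows that $N(z-ta)\le N(z)-t$ for small $t>0$.

Solutions exist by Lemma \ref{l:schauder}. Take two, put $\zeta=\bar x-\bar x'$, and use the notation of Lemma \ref{l:out}. At each time, almost every type has unique best responses along both. If they differ, then $a=b'-b$ satisfies $a\cdot A\zeta=(b-b')\cdot(\pi-\pi')>0$. Thus $\E f=-\sum_at_aa$ over such $a$, with $t_a\ge0$ and $2\sum_at_a=\|f\|$. Since $\E g\in\cT$, sublinearity of the directional derivative gives
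\[
\frac d{dt}N(\zeta)\le-\tfrac12\|f\|+C\|g\|.
\]
With Lemma \ref{l:out} ii), this yields $D(t)\le CD(0)+C\int_0^tD$, and \eqref{lip} follows.
\end{proof}

\begin{proof}[Proof that b) implies a)]
Let $C_1=Ce^C$, where $C$ is the constant in b) for $L=2$.

\emph{Step 1: a forced system.} Let $\nu$ be a compactly supported finite measure on $\R^S$ under which each $\theta_s-\theta_{s'}$, $s\ne s'$, has a bounded density. For a continuous $h:[0,1]\to\cT$, consider
\begin{equation}\label{forced}
\dot x_t(\theta)=e_{\BR(\theta-AZ_t)}-x_t(\theta),\qquad Z_t=h(t)+\int(x_t-e_1)\,d\nu.
\end{equation}
The right side is Lipschitz in $(x,h)$, with values in $L^1(\nu)$. Hence solutions exist, are unique, and are Lipschitz functions of $x_0$ and of $h$ in the uniform norm. They stay in $\Delta$ by variation of constants. We claim that two solutions with the same $h$ satisfy
\begin{equation}\label{fest}
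\int|x_1-x'_1|\,d\nu\le C_1\int|x_0-x'_0|\,d\nu.
\end{equation}

The functions $e^{-qt}$ with $q\in[1,2]$ span a dense subspace of $C[0,1]$. Indeed, a measure that annihilates them has an entire Laplace transform that vanishes on an interval. So it suffices to prove \eqref{fest} for finite sums
\[
h(t)=\sum_jm_je^{-q_jt}(e_{s_j}-e_{s'_j}),\qquad m_j>0,\quad q_j\in[1,2].
\]
We realize such a system inside the game. Put
\[
\gamma=\Big(\nu(\R^S)+\sum_jm_j\Big)^{-1},\qquad z^*=\gamma\Big(\nu(\R^S)e_1+\sum_jm_je_{s'_j}\Big)\in\Delta.
\]
The main group has types $\gamma\theta-F^0(z^*)$, with $\theta$ distributed according to $\gamma\nu$, and revises at rate 1. Group $j$ has mass $\gamma m_j$, starts at $s_j$, and revises at rate $q_j$. Its types are uniform on a cube on which $s'_j$ is strictly dominant. The aggregate state is then $z^*+\gamma Z_t$, and the payoffs of the main group are $\gamma(\theta-AZ_t)$. So the main group follows \eqref{forced}.

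These rates come from a single protocol. Translate the cubes by large multiples of $(1,\dots,1)$, so that the attainable values of $\sum_s\pi_s$ for different groups lie in intervals at distance at least 1 from each other. Then take $Q_s(\pi)=\chi(\sum_j\pi_j)$, for a 1-Lipschitz $\chi:\R\to[1,2]$ with the required constant value on each interval. This protocol is target-neutral with constant 2, and the type distribution is tie-free. Thus b) gives \eqref{fest}.

\emph{Step 2: tracing a correction sequence.} Fix a correction sequence $z_0,\dots,z_n$. Choose $w\in\cT$ with $a\cdot Aw\ne0$ for all active $a$. Put
\[
I_k=\Big[\frac{k-1}n,\frac kn\Big],\qquad E_k=\{t\,a_k\cdot Aw:t\in I_k\},\qquad\beta_k=n\int_0^{t_k}\frac{dr}{a_k\cdot A(z_{k-1}-ra_k)}.
\]
By the choice of $\beta_k$, the solution of $\dot z=-\beta_k(a_k\cdot Az)a_k$ on $I_k$ moves from $z_{k-1}$ to $z_k$. Let $z(t)$, $t\in[0,1]$, be the concatenation of these solutions.

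Let $\nu$ consist of clusters $0,\dots,n$. Cluster 0 has mass 1 and is uniform on a cube where strategy 1 is the best response whenever $|Z|\le|w|+1$. For $k\ge1$, write $a_k=e_s-e_{s'}$. In cluster $k$, let $\theta_{s'}=0$ and let $\theta_s$ have density $\beta_k\mathbf 1_{E_k}$. The other coordinates are independent and uniform on an interval so negative that those strategies are never optimal when $|Z|\le|w|+1$. Translate the clusters by multiples of $(1,\dots,1)$ to make them disjoint.

Let $x$ solve $\dot x=e_{\BR(\theta-tAw)}-x$, with every type starting at the center of $\Delta$. It solves \eqref{forced} with $Z_t=tw$ if we set $h(t)=tw-\int(x_t-e_1)\,d\nu$. Let $x'$ solve \eqref{forced} with the same $h$, after adding $\varepsilon z_0$ to the initial state of cluster 0. For small $\varepsilon>0$, the difference $\zeta=\int(x'-x)\,d\nu$ is $O(\varepsilon)$. Cluster 0 contributes $\varepsilon e^{-t}z_0$ to $\zeta$. The contribution $\zeta^k$ of cluster $k\ge1$ starts at zero and satisfies
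\[
\dot\zeta^k=-\zeta^k-\beta_ka_k\int_0^{a_k\cdot A\zeta}\mathbf 1_{E_k}(t\,a_k\cdot Aw+u)\,du.
\]
The integral equals $\mathbf 1_{I_k}(t)\,a_k\cdot A\zeta$, except at times within $O(\varepsilon)$ of the endpoints of $I_k$, where the error is $O(\varepsilon)$. By Gronwall's inequality, $\zeta(t)=\varepsilon e^{-t}z(t)+O(\varepsilon^2)$. It follows that $\zeta^k(1)=-\varepsilon e^{-1}t_ka_k+O(\varepsilon^2)$. Now \eqref{fest} gives $\sum_k|\zeta^k(1)|\le C_1\varepsilon|z_0|$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$, we obtain $\sum_kt_k\le\frac e2C_1|z_0|$.
\end{proof}

\end{document}
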